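# The Sample Cost of Reproducible Rankings Under Cyclic Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Human preferences between language models can contain cycles, so there may be no single correct leaderboard. A recent method handles this by fixing a sorting algorithm and recovering the order it would produce from exact pairwise winners. For $n$ models and error probability $\delta$, this takes order $n\log n\log(n/\delta)$ judgments, a factor $\log n$ more than sorting under transitive preferences. We ask whether a better sorter or a better error allocation can remove that factor. Suppose that deleting at most $k\ge1$ models breaks all cycles and that all preference gaps are at least $\Delta$. We show that the optimal cost of a reproducible ranking is
$$\Theta\big(\Delta^{-2}\,n\log n\,\log(k/\delta)\big).$$
The lower bound covers every ranking rule that satisfies the extended Condorcet criterion. It allows shared randomness and adaptive prompt selection, and it persists when positions need only be recovered to within $n^{0.99}$. The matching algorithm reproduces merge sort on every instance without knowing $k$. In contrast, if any ranking in which each model beats the next is acceptable, the optimal cost is $\Theta(\Delta^{-2}n\log(n/\delta))$ for every $k$.

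## 1 Introduction

Leaderboards for language models are built from pairwise human judgments, and each judgment has a price. Basu Roy Chowdhury et al. (2026) reduce the total by placing a sequential pairwise test, with adaptively chosen prompts, inside a sorting algorithm. Their datasets contain preference cycles. They therefore take as their target the ranking $\sigma^\star_{\mathcal A}$ that the sorter $\mathcal A$ would return if it were told every true pairwise winner. This makes the leaderboard reproducible, since independent evaluations return the same list with high probability.

To reach the target, they divide an error budget $\delta$ among all candidate pairs. For equally difficult pairs, their cost bound has order $n\log n\log(n/\delta)$. Under transitive preferences, order $n\log(n/\delta)$ suffices (Feige et al., 1994). The extra factor could come from the choice of sorter, from the division of the budget, from the cycles, or from insisting on one particular answer.

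In this work, we show that the factor is forced by the last two together and by neither alone. We measure intransitivity by the smallest number $k$ of models whose deletion breaks all cycles. Up to constants, the optimal cost is what one would pay by running each of $n\log n$ comparisons at tolerance $\delta/k$. Our contributions are the following.

- We find a ranking in which each model beats the next at the cost of ordinary noisy sorting, up to a constant, however many cycles there are.
- We reproduce merge sort at cost $O(n\log n\log((k+1)/\delta))$. The algorithm uses the pairwise evaluator as a black box and does not know $k$.
- We prove a matching lower bound for all Condorcet consistent rules, including randomized ones. At fixed $\delta$, reproducible ranking of arbitrary preferences thus costs $\Theta(n\log^2 n)$.
- For very small $\delta$, we determine the leading constant among deterministic rules. Merge sort with equal tolerances attains it.

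## 2 Background

We review three lines of work and indicate which of their ideas we use.

**Noisy Sorting and Ranking.** Feige et al. (1994) sort with $O(n\log(n/\delta))$ noisy comparisons by a backtracking binary search, and Gu and Xu (2023) determine the leading constant. These results assume transitivity, as do the guarantees of Falahatgar et al. (2017). Work that permits cycles has targeted score rankings (Heckel et al., 2019) or sets of winners (Rajkumar et al., 2015). With exact comparisons, sorting methods find Hamiltonian paths in tournaments (Bar-Noy and Naor, 1990). Also with exact comparisons, Jaiswal et al. (2025) approximately sort items of which a few answer arbitrarily. Our search procedure is the walk of Feige et al., with an analysis that does not need transitivity.

**Reproducibility.** An algorithm is pseudo-deterministic if it usually returns one canonical solution (Gat and Goldwasser, 2011). It is replicable if runs sharing a seed usually agree (Impagliazzo et al., 2022). Canonical answers can be more expensive than arbitrary ones (Goldreich et al., 2013). Deb et al. (2026) study replicable dueling bandits with ordered arms, where the whole sequence of comparisons must agree. We require agreement only of the final ranking. For this task, the best bounds we know of are the upper bound of Basu Roy Chowdhury et al. and the lower bound for noisy sorting, which differ by a factor $\log n$.

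**Noisy Query Complexity.** Gu et al. (2025) count ones among noisy bits with asymmetric sequential tests that tighten as the count grows. We apply this idea to the mistakes of a predicted ranking, in the spirit of sorting with predictions (Bai and Coester, 2023). Gu et al. (2026) show that many sensitive neighbors force a logarithmic overhead. Their theorem concerns a fixed Boolean function, single-bit changes and constant error. We need to reverse sets of pairs, to track $\delta$, and to treat all randomized rules at once, so we prove a version of that principle by a second-moment argument. Our hard instances move one model across all distance scales, as in the quantum sorting bound of Høyer et al. (2002). Stopping such a move halfway is related to the equivalence of classical adversary bounds for total functions (Ambainis et al., 2018).

## 3 Reproducible Ranking Using Pairwise Comparisons

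We first state the optimal costs, then describe the algorithm and the lower bound. The appendices contain the proofs. Logarithms are natural unless a base is shown.

**Problem Setup.** There are $n$ models. Each pair has a finite prompt population with a target distribution. In each round, the algorithm picks a pair and a prompt and receives a binary judgment. Given the past, the law of this judgment depends only on the pair and the prompt. Algorithms must stop almost surely, and $N$ denotes the number of judgments used.

We write $u\to v$ if the target win rate $\mu$ of $u$ against $v$ exceeds $1/2$, and we call $|2\mu-1|$ the gap of the pair. There are no ties, so the arrows form a tournament $T$. Let $k(T)$ be the smallest number of models whose deletion leaves a transitive tournament.

A ranking $\sigma$ gives each model a position, with position $1$ the best. A set of models is *dominant* if every member beats every nonmember. We use two properties.

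- A ranking is **locally optimal** if each model beats the next. Equivalently, no adjacent swap improves its expected agreement with the pairwise preferences (Dwork et al., 2001).
- A ranking is **Condorcet consistent** if every dominant set is a prefix of it. This is the extended Condorcet criterion (Truchon, 1998).

The first property implies the second, because a directed path cannot enter a dominant set from outside. On a transitive tournament, only the true order has either property.

A **ranking rule** assigns a Condorcet consistent ranking $\sigma^\star(T,r)$ to each tournament $T$ and random seed $r$. Examples are merge sort, quicksort, ranking by number of wins, and minimizing the number of reversed pairs, with ties broken by the seed. An algorithm that sees $r$ **reproduces** the rule with error $\delta$ if its output satisfies
$$\mathbb P\big(\widehat\sigma\ne\sigma^\star(T,r)\big)\le\delta$$
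on every instance under consideration. The probability includes the seed.

**Theorem 3.1 (Sample complexity of ranking with cycles).** *Let $n\ge64$, $1\le k\le n$, $0<\delta\le1/100$ and $0<\Delta\le1/2$. Consider all instances with $k(T)\le k$ and all gaps at least $\Delta$. The smallest worst-case value of $\mathbb E[N]$ is*

*(a) $\Theta(\Delta^{-2}n\log(n/\delta))$ for returning some locally optimal ranking with probability at least $1-\delta$;*

*(b) $\Theta(\Delta^{-2}n\log n\log(k/\delta))$ for reproducing a ranking rule with error $\delta$, even when the rule may be chosen to minimize the cost.*

*The implied constants are absolute.*

### 3.1 The Ranking Algorithm

Our algorithms obtain information only through **votes**. A vote is a fresh evaluation of one pair that, conditionally on the past, names the wrong winner with probability at most $1/30$ and uses at most $V$ judgments in expectation.

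For example, a vote can be a call to the evaluator `PairEval` of Basu Roy Chowdhury et al. (2026) at tolerance $\alpha=1/30$. Under the assumptions of their Theorem 3.1, a call errs with probability at most $\alpha$ and has expected cost at most $\log(1/\alpha)/G+C$, where $G$ and $C$ depend on the pair. Savings from prompt selection thus enter through $V$. If all gaps are at least $\Delta$, Hoeffding's inequality shows that the majority of $\lceil2\Delta^{-2}\log30\rceil$ judgments on target prompts is also a vote.

**Finding a locally optimal ranking.** Given a list $z_1,\dots,z_m$ and another model $v$, call slot $i\in\{0,\dots,m\}$ *admissible* if $z_i\to v\to z_{i+1}$. Here $z_0$ is a dummy that beats every model and $z_{m+1}$ is a dummy that loses to every model. Cycles can create many admissible slots.

The procedure `Locate` of Appendix A.2 finds one of them with failure probability at most $\eta$, using $O(\log(n/\eta))$ votes. The procedure `Path` orders a set of models by inserting them one at a time with `Locate`. If no call fails, each model in the resulting list beats the next.

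**Building a pilot ranking.** An *upset* of a list is a pair in which the later model beats the earlier one. We want a list whose upsets all involve a small set of models. A locally optimal list need not have this property, since one model can join two long runs that interleave in the true order.

For an integer $K$, the procedure `Pilot`$(K)$ takes the following steps, all with $\eta=1/(24n)$.

1. Order all models with `Path`, obtaining a list $P$.
2. Draw a uniform residue modulo $8K$, and let $S$ contain the models whose positions in $P$ have that residue. Order $S$ with `Path`.
3. Use `Locate` to assign every other model to a slot of $S$. The models assigned to one slot form a *bucket*.
4. Order each bucket with `Path` and place it in its slot.

Gu and Xu (2023) also sort through a sample and buckets. Sampling at equal spacing to control bucket sizes comes from Shi and Schaeffer (1992).

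**Allocating error across comparisons.** The procedure `Test`$(u,v;a,b)$ collects votes and tracks the number for $u$ minus the number for $v$. It returns $u$ when this count reaches $a$ and returns $v$ when it reaches $-b$. A small $a$ makes it cheap to confirm a prediction that $u$ wins.

We use top-down merge sort with balanced splits and any fixed initial order. It makes at most $M=n\lceil\log_2n\rceil$ comparisons.

> **Algorithm 1: Reproducing merge sort.** Start with $K=\lceil2/\delta\rceil$ and repeat the following stage.
>
> 1. Compute a list with `Pilot`$(K)$ and clear all flags. Set $J=17K^3$, $a=\lceil\log_2(2JK)\rceil$ and $b=\lceil\log_2(2MK)\rceil$.
> 2. Run merge sort from its initial order. When it requests a pair, let $u$ be the member that is earlier in the pilot list and $v$ the other.
>    - If $u$ or $v$ is flagged, answer with `Test`$(u,v;b,b)$.
>    - Otherwise, answer with `Test`$(u,v;a,b)$, and flag both models if it returns $v$.
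> 3. As soon as $J$ pairs have been flagged, abandon the stage and replace $K$ by $K^2$. If merge sort finishes first, return its output.

**Theorem 3.2 (Upper bounds).** *Let $n\ge2$ and $0<\delta\le1/100$. On every instance:*

*(a) `Path` with $\eta=\delta/n$ returns a locally optimal ranking with probability at least $1-\delta$, and $\mathbb E[N]=O(Vn\log(n/\delta))$.*

*(b) Algorithm 1 reproduces merge sort with error $\delta$, and*
$$\mathbb E[N]=O\Big(V\,n\log n\,\log\frac{k(T)+1}{\delta}\Big).$$

Correctness does not depend on the quality of the pilot list. The threshold $a$ can cause an error only at an upset between unflagged models, and a correct run meets at most $J$ of those. The cost bound follows because a good pilot list produces few flags, and few models take part in few comparisons. Appendix A gives the proof.

### 3.2 A Lower Bound for Every Ranking Rule

Fix a finite prompt population with target distribution $p$, and a *profile* $\pi$ with $0<\pi(x)<1$ and $\sum_xp(x)\pi(x)>1/2$. In the **$\pi$-instance** of a tournament $T$, a judgment on prompt $x$ favors the true winner of the pair with probability $\pi(x)$. The algorithm may know $\pi$, so it may always select the most informative prompt. Write $\mathrm{kl}$ for the Bernoulli divergence and set
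$$D=\max_x\mathrm{kl}\big(\pi(x),1-\pi(x)\big).$$
Two rankings are *$w$-close* if every model's two positions differ by at most $w$.

**Theorem 3.3 (Lower bound).** *Fix a ranking rule, $0<\delta\le1/100$, and integers $j\ge1$ and $w\ge0$. Put*
$$L=\lfloor n/(2j)\rfloor,\qquad H=\{h\in\{1,2,4,\dots\}:2w<h\le L/4\}.$$
*Suppose that, on every $\pi$-instance with $k(T)\le j$, an algorithm's output is $w$-close to $\sigma^\star(T,r)$ with probability at least $1-\delta$. Then on some $\pi$-instance with $k(T)\le j-1$,*
$$\mathbb E[N]\ge\frac{n\,|H|\,\log(j/\delta)}{60D}.$$

The proof moves one model down a transitive order and stops halfway, which creates cycles. The rule's answers at the two ends are forced and different. Its answer in the middle must therefore disagree with one of them. This happens at each of $|H|$ scales and at a constant fraction of all positions, and planting $j$ such configurations at once gives the factor $\log(j/\delta)$. Appendix B gives the proof.

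**What does the bound cover?** It has three consequences beyond Theorem 3.1.

- *Approximate positions.* Fix $\epsilon\in(0,1)$ and let $w\le n^{1-\epsilon}$. Taking $j=\min\{k,\lfloor n^{\epsilon/2}\rfloor\}$ gives $|H|\ge\frac\epsilon2\log_2n-O(1)$. For large $n$, the cost remains $\Omega_\epsilon(n\log n\log(k/\delta)/D)$.
- *Transitive instances.* For $j=1$, the expensive instance has no cycles. Guarding against a single inconsistent model already costs $\Omega(n\log n\log(1/\delta)/D)$. Among algorithms that are correct on all instances, Theorem 3.2(b) is therefore also order-optimal at $k(T)=0$.
- *Replicable algorithms.* Suppose two runs with a shared seed and independent judgments return the same Condorcet consistent ranking with probability at least $1-\delta$. Let $\sigma^\star(T,r)$ be the most likely Condorcet consistent output. Over consistent rankings, $\sum_\sigma\mathbb P(\sigma\mid T,r)^2\le\max_\sigma\mathbb P(\sigma\mid T,r)$. Hence the algorithm reproduces this rule with error $\delta$, and the bound applies even though no target was specified.

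**The leading constant.** For rules without a seed and very small $\delta$, the optimum can be identified to first order.

**Proposition 3.4.** *Fix $\pi$, and let $n\to\infty$ with $\log(1/\delta)/\log n\to\infty$. The smallest worst-case expected cost of reproducing a deterministic ranking rule on all $\pi$-instances is*
$$(1+o(1))\,\frac{n\log_2n\,\log(1/\delta)}{D}.$$
*Merge sort attains it by answering each comparison with a sequential likelihood-ratio test at tolerance $\delta/M$.*

## 4 Conclusion

We have determined the worst-case cost of ranking under cyclic preferences, up to absolute constants, as a function of $n$, $k$, $\delta$ and $\Delta$. A locally optimal ranking is as cheap as noisy sorting. A reproducible one needs tolerance about $\delta/k$ across $n\log n$ comparisons. The guarantee of Basu Roy Chowdhury et al. (2026) thus has the best possible order in $n$ and $\delta$ for arbitrary preferences, and it can be improved whenever $\log(k/\delta)=o(\log n)$.

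We report no experiments. The constants in Algorithm 1 are large, and we do not claim savings on leaderboards with a few dozen models. Natural next questions are bounds that adapt to unequal gaps, and the leading constant for randomized rules.

## References

- A. Ambainis, M. Kokainis, K. Prūsis, J. Vihrovs. All classical adversary methods are equivalent for total functions. *STACS*, 2018.
- X. Bai, C. Coester. Sorting with predictions. *NeurIPS*, 2023.
- A. Bar-Noy, J. Naor. Sorting, minimal feedback sets, and Hamilton paths in tournaments. *SIAM J. Discrete Math.*, 1990.
- S. Basu Roy Chowdhury, R. Kidambi, A. Dubey, A. Ahmed, Y. Alimohammadi. Sample efficient ranking of language models using pairwise comparisons. arXiv:2611.36603, 2026.
- R. Deb, A. Saha, U. Ghai, K. Singh, A. Banerjee. Replicable dueling bandits. arXiv:2610.20908, 2026.
- C. Dwork, R. Kumar, M. Naor, D. Sivakumar. Rank aggregation methods for the web. *WWW*, 2001.
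- M. Falahatgar, A. Orlitsky, V. Pichapati, A. T. Suresh. Maximum selection and ranking under noisy comparisons. *ICML*, 2017.
- U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.
- E. Gat, S. Goldwasser. Probabilistic search algorithms with unique answers and their cryptographic applications. *ECCC*, 2011.
- O. Goldreich, S. Goldwasser, D. Ron. On the possibilities and limitations of pseudodeterministic algorithms. *ITCS*, 2013.
- Y. Gu, X. Li, Y. Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. *COLT*, 2025.
- Y. Gu, X. Li, Y. Xu. A unified lower bound on the noisy query complexity of Boolean functions. arXiv:2606.11448, 2026.
- Y. Gu, Y. Xu. Optimal bounds for noisy sorting. *STOC*, 2023.
- L. H. Harper. Optimal assignments of numbers to vertices. *J. SIAM*, 1964.
- R. Heckel, N. B. Shah, K. Ramchandran, M. J. Wainwright. Active ranking from pairwise comparisons and when parametric assumptions do not help. *Ann. Statist.*, 2019.
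- P. Høyer, J. Neerbek, Y. Shi. Quantum complexities of ordered searching, sorting, and element distinctness. *Algorithmica*, 2002.
- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. *STOC*, 2022.
- R. Jaiswal, A. Kumar, J. Yadav. Robust-sorting and applications to Ulam-median. arXiv:2502.07653, 2025.
- A. Rajkumar, S. Ghoshal, L.-H. Lim, S. Agarwal. Ranking from stochastic pairwise preferences: Recovering Condorcet winners and tournament solution sets at the top. *ICML*, 2015.
- H. Shi, J. Schaeffer. Parallel sorting by regular sampling. *J. Parallel Distrib. Comput.*, 1992.
- M. Truchon. An extension of the Condorcet criterion and Kemeny orders. Working paper, Université Laval, 1998.
- A. Wald. Sequential tests of statistical hypotheses. *Ann. Math. Statist.*, 1945.

## Appendix A: Analysis of the Ranking Algorithm

We analyze the two elementary procedures, then the pilot list, and finally the stages of Algorithm 1. Every bound holds conditionally on the history before the relevant call. We count votes, since by the tower property $\mathbb E[N]$ is at most $V$ times their expected number.

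### A.1 The asymmetric test

**Lemma A.1.** *Let $a,b$ be positive integers. If $u\to v$, then `Test`$(u,v;a,b)$ errs with probability at most $2^{-b}$ and uses at most $2a$ votes in expectation. If $v\to u$, the same holds with $a$ and $b$ exchanged.*

*Proof.* Suppose $u\to v$. Let $Z_t$ be the count after $t$ votes and $\tau$ the stopping time. Each increment has conditional mean at least $1/2$, so
$$\tfrac12\mathbb E[\tau\wedge t]\le\mathbb E[Z_{\tau\wedge t}]\le a.$$
Letting $t\to\infty$ bounds the cost. Since $\frac{29}{30}\cdot\frac12+\frac1{30}\cdot2<1$, the process $2^{-Z_t}$ is a nonnegative supermartingale. By Ville's inequality, it reaches $2^b$ with probability at most $2^{-b}$. The other case is symmetric. ∎

### A.2 Searching without transitivity

**Lemma A.2.** *Let $\eta\in(0,1)$, $m\ge0$ and $d=\lceil\log_2(m+1)\rceil$. There is a procedure `Locate` that, for any list of length $m$ and any further model $v$, uses at most $6(d+\lceil\log_2(1/\eta)\rceil)$ votes and returns an admissible slot with probability at least $1-\eta$.*

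*Proof.* The walk may settle on any of several slots. We therefore measure progress along the route it takes, without fixing a destination.

**Step 1: Define the walk.** Build a tree of intervals with root $(0,m+1)$. A node $(i,i')$ with $i'\ge i+2$ has children $(i,c)$ and $(c,i')$, where $c=\lfloor(i+i')/2\rfloor$. A node $(i,i+1)$ has one child, a copy of itself. All nodes at depth at least $d$ are of the second kind. Call a node $(i,i')$ *sound* if $z_i\to v\to z_{i'}$.

Start at the root. In each step, take one vote on $v$ against each of $z_i$, $z_{i'}$ and, when it is defined, $z_c$. Comparisons with dummies are exact and free. If the votes say that the node is unsound, move to its parent. This never happens at the root. Otherwise move down. When there are two children, choose $(c,i')$ if the vote favors $z_c$, and $(i,c)$ if it favors $v$. After $t=2(d+\lceil\log_2(1/\eta)\rceil)$ steps, return the left endpoint of the current node.

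**Step 2: Find a potential.** A step is *good* if all its votes are correct, and *bad* otherwise. It is bad with conditional probability at most $1/10$. Label each edge between the root and the current node by the type of the step that last crossed it downward. Let $\Phi$ be the number of good edges minus the number of bad edges on this path.

A good downward step starts at a sound node and ends at a sound node. Thus an unsound current node is always attached by a bad edge. A good step therefore either adds a good edge or removes a bad one, and in both cases $\Phi$ rises by one. A bad step lowers $\Phi$ by at most one.

**Step 3: Bound the failure probability.** Each step multiplies the conditional expectation of $2^{-\Phi}$ by at most $0.9/2+0.1\cdot2=0.65<2^{-1/2}$. At the end, Markov's inequality gives
$$\mathbb P(\Phi\le d)\le2^{d-t/2}\le\eta.$$
If $\Phi>d$, some good edge ends at depth greater than $d$. Its endpoint is a sound node $(i,i+1)$, and the current node is this node or a copy of it. The returned slot is admissible. ∎

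*Proof of Theorem 3.2(a).* Inserting a model into an admissible slot of a directed path gives a directed path. Apply Lemma A.2 and a union bound over the $n$ insertions. ∎

### A.3 Upsets of the pilot list

**Lemma A.3.** *`Pilot`$(K)$ uses $O(n\log n)$ votes. If $K\ge k(T)$, then with probability at least $3/4$ there is a set of at most $16K^3$ models that meets every upset of its output.*

*Proof.* There are at most $3n$ calls to `Locate`, which gives the cost. Let $k=k(T)$, and fix a set $F$ of $k$ models whose deletion leaves a transitive tournament. Call the other models *regular*, and call their transitive order the *true order*.

**Step 1: Identify a good event.** Some call to `Locate` fails with probability at most $3n/(24n)=1/8$. The residue is independent of $P$, so $S$ meets $F$ with probability at most $k/(8K)\le1/8$. Assume that neither event occurs.

Then $S$ is listed in the true order. Each remaining regular model has exactly one admissible slot in $S$ and is assigned to it. Every bucket that avoids $F$ is also listed in the true order. Consequently, every upset meets the union $W$ of the buckets that contain a member of $F$. There are at most $k$ such buckets.

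**Step 2: Bound the bucket sizes.** Deleting $F$ cuts $P$ into at most $k+1$ stretches. Each is a directed path of regular models, so it follows the true order.

The regular members of a bucket form an interval of the true order that avoids $S$. This interval meets each stretch in consecutive positions of $P$. Any $8K$ consecutive positions contain a member of $S$, so a bucket has at most $(k+1)(8K-1)$ regular members. Hence
$$|W|\le k+k(k+1)(8K-1)\le8Kk(k+1)\le16K^3.\qquad∎$$

### A.4 One stage of Algorithm 1

**Lemma A.4.** *With exact winners, merge sort returns a locally optimal ranking. For any sequence of answers and any nonempty set $U$ of models, at most $n(\log_2|U|+3)$ of its comparisons involve a member of $U$.*

*Proof.* Merge two directed paths, and let $v$ be output immediately after $u$. Either they were consecutive in one path, or $u$ has just beaten $v$ at the heads of the two paths. In both cases $u\to v$, and the first claim follows by induction.

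At recursion depth $d$ there are at most $2^d$ merges, on disjoint sets of models. Each makes at most $\lceil n/2^d\rceil-1\le n/2^d$ comparisons, and at most $|U|$ of them involve $U$. The total is at most
$$\sum_{d\ge0}\min\{2^d,|U|\}\,\frac n{2^d}\le n(\log_2|U|+1)+2n.\qquad∎$$

**Lemma A.5.** *A stage with parameter $K\ge12$ returns a ranking other than that of noiseless merge sort with probability at most $1/K$. It uses $O(n\log n\log K)$ votes in expectation. If $K\ge k(T)$, it is abandoned with probability at most $1/3$.*

*Proof.* Condition on the pilot list. Consider the *reference run*, in which every test returns the true winner. This run is deterministic, and it either is abandoned or returns the desired ranking.

**Step 1: Bound the error.** In the reference run, every tested upset between unflagged models gets flagged. So there are at most $J$ such tests. By Lemma A.1, each errs with probability at most $2^{-a}$, and every other test errs with probability at most $2^{-b}$. Summing over the possible first errors, the actual run departs from the reference with probability at most
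$$J2^{-a}+M2^{-b}\le1/K.$$

**Step 2: Bound the probability of abandoning the stage.** The pairs flagged in the reference run are disjoint upsets. On the event of Lemma A.3, there are at most $16K^3<J$ of them. Averaging over the pilot list, the stage is abandoned with probability at most $1/4+1/K\le1/3$ when $K\ge k(T)$.

**Step 3: Bound the cost, including runs with errors.** Each test has one of three types, which is determined before the test starts.

- *Both models are unflagged and the pair is not an upset.* There are at most $M$ such tests, each of expected cost at most $2a$.
- *Both models are unflagged and the pair is an upset.* Each such test has expected cost at most $2b$ and flags its pair with probability at least $1/2$. At most $n/2$ pairs can be flagged, so the expected number of these tests is at most $n$.
- *Some model is flagged.* Each such test has expected cost at most $2b$. Lemma A.4, applied to the final flagged set, bounds their number by $n(\log_2\min\{2J,n\}+3)$.

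The expected number of votes after the pilot is therefore at most
$$2aM+2bn\big(\log_2\min\{2J,n\}+4\big).$$
Here $a=O(\log K)$ and $b=O(\log n+\log K)$. The bracket is $O(\min\{\log n,\log K\})$. Since
$$(\log n+\log K)\min\{\log n,\log K\}\le2\log n\log K,$$
both terms are $O(n\log n\log K)$. The pilot adds $O(n\log n)$. ∎

### A.5 Summing over stages

*Proof of Theorem 3.2(b).* Stage $t\ge0$ has parameter $K_t=K_0^{2^t}$, where $K_0=\lceil2/\delta\rceil\ge200$. By Lemma A.5, the total error is at most $\sum_t1/K_t\le2/K_0\le\delta$.

Let $t^*$ be the first index with $K_{t^*}\ge k(T)$. Then
$$\log K_{t^*}\le\max\{\log K_0,\,2\log(k(T)+1)\}.$$
Stage $t^*+i$ is reached with probability at most $3^{-i}$, so the algorithm stops almost surely. Because $\log K_t$ doubles at each stage, the expected number of votes is at most
$$O(n\log n)\,\log K_{t^*}\Big(2+\sum_{i\ge1}(2/3)^i\Big)=O\Big(n\log n\log\frac{k(T)+1}{\delta}\Big).\qquad∎$$

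## Appendix B: Analysis of the Lower Bounds

We first show that separating one tournament from $j$ neighbors is expensive at a typical neighbor. We then construct tournaments that have such neighbors under every ranking rule. All instances in this appendix are $\pi$-instances. For a set $B$ of pairs, $N(B)$ denotes the number of judgments collected on those pairs.

### B.1 A change of measure with many neighbors

Let $\omega$ be a random element that determines the seed, a tournament $T_0$, and pairwise disjoint sets of pairs $B_1,\dots,B_j$. Let $T_i$ be $T_0$ with the pairs in $B_i$ reversed. Of $\omega$, the algorithm sees only the seed. For $0\le i\le j$, let $\mathbb P_i$ be the joint law of $\omega$ and the algorithm's complete record when it runs on $T_i$. Assume that it stops almost surely under each of these laws.

**Lemma B.1.** *Let $0<\delta\le1/100$. Suppose an event $\mathcal E$ satisfies $\mathbb P_0(\mathcal E)\le\delta$ and $\mathbb P_i(\mathcal E)\ge1-2\delta$ for $1\le i\le j$. Then*
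$$\frac1j\sum_{i=1}^j\mathbb E_i[N(B_i)]\ge\frac{\log(j/\delta)}{6D}.$$

*Proof.* **Step 1: Use disjointness.** The likelihood ratio $\Lambda_i=d\mathbb P_i/d\mathbb P_0$ has one factor for each judgment on $B_i$. Under $\mathbb P_0$, each factor has conditional mean one. For $i\ne i'$, a judgment contributes to at most one of $\Lambda_i$ and $\Lambda_{i'}$. Their running product is thus a nonnegative martingale, and Fatou's lemma gives $\mathbb E_0[\Lambda_i\Lambda_{i'}]\le1$.

**Step 2: Truncate and take a second moment.** Put $R=j/(8\delta)$ and
$$Z=\frac1j\sum_{i=1}^j\Lambda_i\mathbf 1\{\Lambda_i\le R\}.$$
In the square of the sum, each diagonal term has mean at most $R$ and each other term has mean at most $1$. So $\mathbb E_0[Z^2]\le1+R/j$. By Cauchy–Schwarz,
$$\frac1j\sum_i\mathbb P_i(\mathcal E,\ \Lambda_i\le R)=\mathbb E_0[Z\mathbf 1_{\mathcal E}]\le\sqrt{\delta+1/8}<0.37.$$
Since $\mathbb P_i(\mathcal E)\ge0.98$, it follows that $\frac1j\sum_i\mathbb P_i(\Lambda_i>R)\ge0.6$.

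**Step 3: Convert to judgments.** We may assume that each $\mathbb E_i[N(B_i)]$ is finite. Under $\mathbb P_i$, a judgment on $B_i$ adds to $\log\Lambda_i$ a bounded amount whose conditional mean is at most $D$, whichever prompt is chosen. Wald's identity and data processing give, for every event $\mathcal G$,
$$D\,\mathbb E_i[N(B_i)]\ge\mathbb E_i[\log\Lambda_i]\ge\mathrm{kl}\big(\mathbb P_i(\mathcal G),\mathbb P_0(\mathcal G)\big).\tag{1}$$
Take $\mathcal G=\{\Lambda_i>R\}$, for which $\mathbb P_0(\mathcal G)\le1/R$. Use $\mathrm{kl}(y,y')\ge y\log(1/y')-\log2$ and average over $i$:
$$\frac Dj\sum_i\mathbb E_i[N(B_i)]\ge0.6\log R-\log2\ge0.6\log(j/\delta)-1.95.$$
The last expression is at least $\frac16\log(j/\delta)$, because $\log(j/\delta)\ge\log100>4.6$. ∎

### B.2 Planting cycles at a random scale

*Proof of Theorem 3.3.* Assume that $H$ is nonempty, so that $L\ge4$. Let $\bar N$ be the largest expected cost over $\pi$-instances with $k(T)\le j-1$.

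**Step 1: Construct the tournament.** Fix $2j$ disjoint blocks of $L$ models. Every model beats all models in later blocks. Any leftover models come last, in a fixed transitive order. Make the following choices independently of each other and of the seed:

- a uniform *base order* within each block;
- a uniform sequence $c_1,\dots,c_j$ of distinct blocks;
- for each $i$, a uniform position $\ell_i\in\{1,\dots,\lceil L/2\rceil\}$ and a uniform scale $h_i\in H$.

In the base order of block $c_i$, let $v_i$ be the model at position $\ell_i$. Let $A_i$ be the next $h_i$ models and $A_i'$ the $h_i$ models after those. They fit in the block, because $\ell_i+2h_i\le\lceil L/2\rceil+\lfloor L/2\rfloor=L$.

The tournament $T_0$ follows the base orders, except that all members of $A_i'$ beat $v_i$, for each $i$. Thus
$$v_i\to A_i\to A_i'\to v_i.$$
Deleting $v_1,\dots,v_j$ restores transitivity, so $k(T_0)\le j$.

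**Step 2: Undo each cycle in two ways.** Let $B_i^+$ be the set of pairs between $v_i$ and $A_i'$, and $B_i^-$ the set of pairs between $v_i$ and $A_i$. Let $T_i^\pm$ be $T_0$ with $B_i^\pm$ reversed. Block $c_i$ is transitive in both:
$$T_i^+:\ \dots,v_i,A_i,A_i',\dots\qquad\qquad T_i^-:\ \dots,A_i,A_i',v_i,\dots$$
In particular, $k(T_i^\pm)\le j-1$.

In either tournament, the earlier blocks together with any initial segment of block $c_i$ form a dominant set. Condorcet consistency therefore fixes the position of $v_i$ in $\sigma^\star(T_i^+,r)$ and in $\sigma^\star(T_i^-,r)$. These two positions differ by $2h_i$. One of them differs by at least $h_i>2w$ from the position of $v_i$ in $\sigma^\star(T_0,r)$. Let $s_i$ be the corresponding sign, taking $+$ if both qualify. No ranking is $w$-close to both $\sigma^\star(T_0,r)$ and $\sigma^\star(T_i^{s_i},r)$.

**Step 3: Apply Lemma B.1.** Let $\omega$ consist of the seed and the choices in Step 1, and put $B_i=B_i^{s_i}$. These sets lie in different blocks, so they are disjoint. Let $\mathcal E$ be the event that the output is not $w$-close to $\sigma^\star(T_0,r)$. Since $T_0$ is independent of $r$, we have $\mathbb P_0(\mathcal E)\le\delta$.

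The sign $s_i$ may depend on the seed, so we compare with fixed signs. For $s\in\{+,-\}$, let $\mathbb P_i^s$ be the joint law for a run on $T_i^s$. It agrees with $\mathbb P_i$ on the event $\{s_i=s\}$. On that event, $\mathcal E^c$ implies that the algorithm fails on $T_i^s$. Since $T_i^s$ is independent of $r$,
$$\mathbb P_i(\mathcal E^c)=\sum_s\mathbb P_i^s(\mathcal E^c,\ s_i=s)\le2\delta.$$
Lemma B.1 and the same decomposition give
$$\frac{\log(j/\delta)}{6D}\le\frac1j\sum_{i=1}^j\mathbb E_i[N(B_i)]\le\frac1j\sum_{i=1}^j\sum_s\mathbb E_i^s[N(B_i^s)].\tag{2}$$

**Step 4: Show that an undone cycle leaves no trace.** Fix $i$ and $s$, and condition on the blocks $c_{i'}$ with $i'\ne i$. The triple $(c_i,\ell_i,h_i)$ is then uniform on $(j+1)\lceil L/2\rceil|H|$ values.

For every value of the triple, $T_i^s$ induces independent uniform orders on the other $j+1$ blocks. For $s=+$, these are the base orders. For $s=-$, one base order is composed with a fixed permutation of positions, which preserves uniformity. The blocks $c_{i'}$ and the seed do not depend on the triple. Hence the triple remains uniform when we also condition on $(T_i^s,r)$, and on the record of the run on $T_i^s$.

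**Step 5: Count how often a pair is used.** Given $T_i^s$, a pair belongs to $B_i^s$ for at most one value of the triple:

- The block containing the pair determines $c_i$.
- The distance between its two members in that block's order lies in $(h_i,2h_i]$. This determines the power of two $h_i$.
- For $s=+$, the earlier member is at position $\ell_i$. For $s=-$, the later member is at position $\ell_i+2h_i$. This determines $\ell_i$.

By Step 4,
$$\mathbb E_i^s[N(B_i^s)]\le\frac{\mathbb E_i^s[N]}{(j+1)\lceil L/2\rceil|H|}\le\frac{5\bar N}{n|H|}.$$
The second inequality uses the independence of $T_i^s$ and $r$, together with $L\ge\frac45\cdot\frac n{2j}$, which holds because $L\ge4$. Substituting into (2) gives
$$\frac{\log(j/\delta)}{6D}\le\frac{10\bar N}{n|H|}.\qquad∎$$

### B.3 Matching the bounds

*Proof of Theorem 3.1.* The upper bounds follow from Theorem 3.2 with $V=O(\Delta^{-2})$. Merge sort is a ranking rule by Lemma A.4. For the lower bounds, take the constant profile $\pi=(1+\Delta)/2$. All gaps then equal $\Delta$, and
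$$D=\Delta\log\frac{1+\Delta}{1-\Delta}\le4\Delta^2.$$

**Step 1: Locally optimal rankings.** On transitive instances the task is noisy sorting. We recover its known lower bound from Lemma B.1. Let $T_0$ be a uniform transitive tournament and $j=n-1$. Let $B_i$ contain only the pair at positions $i$ and $i+1$, and let $\mathcal E$ be the event that the output differs from the order of $T_0$.

Each $T_i$ is again a uniform transitive tournament, and $B_i$ is its $i$th adjacent pair. So $\sum_i\mathbb E_i[N(B_i)]$ is at most the average cost over transitive tournaments. By Lemma B.1, this average is at least $(n-1)\log((n-1)/\delta)/(6D)$.

**Step 2: Reproducible rankings.** Apply Theorem 3.3 with $w=0$ and $j=\min\{k,\lfloor\sqrt n\rfloor\}$. Then $L\ge\lfloor\sqrt n/2\rfloor$, and for $n\ge64$,
$$|H|=\lfloor\log_2L\rfloor-1\ge\lfloor\tfrac12\log_2n\rfloor-2\ge\tfrac18\log_2n.$$
Moreover $j\ge\sqrt k/2$, so $j/\delta\ge\sqrt{k/\delta}$. The worst-case expected cost is therefore at least
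$$\frac{n\log_2n\,\log(k/\delta)}{960D}.\qquad∎$$

### B.4 The leading constant for deterministic rules

*Proof of Proposition 3.4.* **Step 1: Find a sensitive tournament.** Identify tournaments with vertices of the cube $\{0,1\}^m$, where $m=\binom n2$. A deterministic rule returns the true order on each transitive tournament, so it divides the cube into $n!$ nonempty classes. One class $\mathcal S$ has size at most $2^m/n!$.

The edge-isoperimetric inequality (Harper, 1964) states that at least $|\mathcal S|\log_2(2^m/|\mathcal S|)$ cube edges leave any nonempty set $\mathcal S$. Hence some $T\in\mathcal S$ has at least $\log_2n!$ pairs whose individual reversal changes the rule's answer.

**Step 2: Pay for each sensitive pair.** For each such pair $e$, apply (1) to $T$ and to $T$ with $e$ reversed, using the event $\{\widehat\sigma=\sigma^\star(T)\}$. This gives $D\,\mathbb E_T[N(\{e\})]\ge\mathrm{kl}(1-\delta,\delta)$. Summing over the pairs,
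$$\mathbb E_T[N]\ge\frac{\log_2(n!)\,\mathrm{kl}(1-\delta,\delta)}D=(1-o(1))\frac{n\log_2n\,\log(1/\delta)}D.$$

**Step 3: Attain the bound.** Let the prompt $x$ attain $D$, and put $\lambda=|\log(\pi(x)/(1-\pi(x)))|$. Answer each request of merge sort by collecting judgments on $x$ until the log-likelihood ratio of the two possible winners reaches $\log(M/\delta)$ in absolute value (Wald, 1945).

By Ville's inequality, each answer is wrong with probability at most $\delta/M$. By Wald's identity, its expected cost is at most $(\log(M/\delta)+\lambda)/D$. There are at most $M=(1+o(1))n\log_2n$ requests, so the total error is at most $\delta$. Since $\log M+\lambda=o(\log(1/\delta))$, the total cost matches Step 2. ∎
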